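# Optimality of Decomposition Bounds for Limited Memory Influence Diagrams with Local Utilities and Tractable Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Limited memory influence diagrams (LIMIDs) describe decisions that are taken on different, incomplete information. Their maximum expected utility (MEU) is intractable, so solvers rely on upper bounds obtained by decomposition. We determine how good an efficient bound can be in the worst case. We consider LIMIDs with bounded action domains, a bounded number of decision ancestors per utility, and polynomial-time posterior sampling. A decision may observe many variables, so its policy table may be exponentially large. We show that a dual decomposition bound over the policy entries can be computed to any fixed additive accuracy from a constant number of samples. Our main result is a matching lower bound. Every fixed LIMID can be extended by side observations so that inference stays easy, the bound is unchanged, and it is NP-hard to tell whether the MEU stayed near its old value or rose almost to the bound. Consequently, for every finite family of nonzero, nonnegative rational payoffs, the optimal approximation ratio in this setting is the integrality ratio of the local polytope, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. If discrete logarithms are hard for polynomial-size circuits, the same ratio is the worst-case loss of polynomial-size policies, even with unlimited planning time.

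## Introduction

Limited memory influence diagrams (LIMIDs) (Lauritzen and Nilsson 2001) are graphical models for a decision maker who forgets, or for a team whose members observe different things. Computing the maximum expected utility (MEU) is hard even with two decisions (Tsitsiklis and Athans 1985) or small treewidth (Mauá, de Campos, and Zaffalon 2012). Upper bounds have been obtained from information relaxation (Nilsson and Höhle 2001) and from linear programs over junction trees (Parmentier et al. 2020). Lee, Marinescu, and Dechter (2021) read a LIMID as a causal diagram and split it into submodels. They bound each submodel by exponentiating its utilities and reusing decomposition bounds for marginal MAP (Ping, Liu, and Ihler 2015). Their bounds are evaluated empirically. This leaves open what an efficient bound can guarantee, and whether some method other than decomposition could guarantee more.

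For MAP inference with explicit tables, a better method is known. Dual decomposition computes the local polytope relaxation (Sontag, Globerson, and Jaakkola 2011), which guarantees a factor $1/2$ for cut utilities, while semidefinite programming guarantees $0.878$ (Goemans and Williamson 1995). Raghavendra (2008) showed that a semidefinite relaxation is optimal for every finite payoff family under the Unique Games Conjecture, a proof of which has been announced (OpenAI 2026). We use neither result.

Another line of research identifies the local polytope as the limit of restricted algorithms. Examples are constant-query algorithms (Yoshida 2011), linear programming hierarchies (Ghosh and Tulsiani 2017), and streaming algorithms (Singer, Tulsiani, and Velusamy 2026). These lower bounds do not apply to a general polynomial-time algorithm that reads the whole model. The closest such result known to us is due to Cleve, Gavinsky, and Jain (2009). It gives NP-hardness of the gap $1-\varepsilon$ versus $1/2+\varepsilon$ for two-player games with long questions and parity payoffs.

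**Contribution:** We prove that, for LIMIDs with local utilities and tractable inference, dual decomposition is worst-case optimal among all polynomial-time methods, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

1. We compute the bound, its cost-shifting functions, and a rounded strategy from a constant number of samples (Theorem 1). The number of actions, the number of decision ancestors per utility, and the accuracy are fixed.
2. We turn the gap between the bound and the MEU of *any* fixed LIMID into an NP-hardness gap, by adding side observations (Theorem 2).
3. Assuming hardness of the discrete logarithm, we turn the same gap into a gap between arbitrary and polynomial-size strategies (Theorem 3).

These results give exact approximation thresholds (Theorem 4). The computation of the bound and both lower bounds extend to bounded-size submodels with perfect recall and exogenous observations (Theorem 5).

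The algorithm builds on known ideas: recursive evaluation of stochastic gradient iterates (Cetin, Chen, and Goldberg 2025; Zhang and Jaillet 2025), local solution of the relaxation (Yoshida 2011), and rounding by merging similar variables (Raghavendra and Steurer 2009). The main new step is the construction behind Theorems 2 and 3.

## Background

### Influence Diagrams

A LIMID $\mathcal M$ is specified by a DAG over chance variables, decisions $D_1,\dots,D_n$ with actions in $[q]$, $q\ge2$, and utility functions $U_1,\dots,U_r$ with values in $[0,1]$. We take the model in causal form (Pearl 2009). All randomness is collected in a *scenario* $\omega$ with a finite distribution $P$, and each chance variable is a function of its parents and $\omega$.

The decision $D_i$ sees only the joint value $O_i$ of its parents. A pair $e=(i,o)$, where $o$ is a value of $O_i$, is a policy *entry*. A strategy $\boldsymbol\Delta$ assigns an action to every entry. The scenario contains a selector $J\in[r]$, and

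$$\mathrm{EU}(\boldsymbol\Delta)=\mathbb E_{\boldsymbol\Delta}[U_J],\qquad \mathrm{MEU}(\mathcal M)=\max_{\boldsymbol\Delta}\mathrm{EU}(\boldsymbol\Delta).$$

The usual objective $\sum_j w_jU_j$, normalized by $\sum_jw_j=1$, is the case of an independent selector with law $w$. Conversely, $U_J$ is the sum of the terms $\mathbb I(J=j)U_j$. Additive errors refer to this scale.

**Definition 1.** *A LIMID is $h$-local if every utility has at most $h$ decision ancestors, counting paths through informational arcs.*

This does not bound the number of decisions, the treewidth, or the number of variables that a decision observes. Decisions may influence the observations of other decisions.

**Definition 2.** *A class of LIMIDs is samplable if its chance variables and utilities can be evaluated in polynomial time and, for every fixed $\zeta>0$, the following can be drawn in polynomial time within total variation distance $\zeta$:*

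1. *a scenario from $P$;*
2. *given $(i,o)$, a scenario from the posterior for the evidence "$O_i=o$ and $D_i$ is an ancestor of $U_J$", when all decisions act independently and uniformly. This is required only for evidence of positive probability.*

For example, tabular models with an independent selector are samplable if their treewidth is bounded after the informational arcs are deleted. A strategy has *polynomial size* if a polynomial-size circuit computes the action from the entry.

### Payoff Families

A *payoff* is a function from tuples of actions to $[0,1]$. Let $\Gamma$ be a set of payoffs. A *$\Gamma$-instance* $I$ is a LIMID with no observations, whose scenario is just $J$, and whose utilities are members of $\Gamma$ applied to distinct decisions. This is an ordinary MAP problem. Write $\mathrm{DD}(I)$ for the value of its local polytope relaxation, which is a special case of Definition 3 below. The integrality curve and ratio of $\Gamma$ are

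$$g_\Gamma(c)=\inf\{\mathrm{MEU}(I):\mathrm{DD}(I)\ge c\},\qquad \alpha_\Gamma=\inf_{I:\,\mathrm{DD}(I)>0}\frac{\mathrm{MEU}(I)}{\mathrm{DD}(I)}.$$

## Decomposition Bounds over Policy Entries

Fix a scenario $\omega$ of an $h$-local LIMID. Let $S(\omega)$ be the set of entries $(i,o)$ such that $D_i$ is an ancestor of $U_J$ and some choice of actions produces $O_i=o$ in $\omega$. In a topological order, the $s$-th decision ancestor has at most $q^{s-1}$ such entries. Hence $|S(\omega)|\le k$, where $k:=q^h$.

An assignment $d\in[q]^{S(\omega)}$ determines the selected utility: we run the model and let each decision ancestor look up its action in $d$. We call the result $f_\omega(d)$, and we call the functions $f_\omega$ the *payoffs of $\mathcal M$*. Thus

$$\mathrm{EU}(\boldsymbol\Delta)=\mathbb E\,f_\omega\big(\boldsymbol\Delta|_{S(\omega)}\big).$$

**Definition 3.** *Let $p$ assign a distribution $p_e$ on $[q]$ to each entry. Let $f_\omega^+(p)$ be the maximum of $\mathbb E_{d\sim\mu}f_\omega(d)$ over distributions $\mu$ on $[q]^{S(\omega)}$ with marginals $p_e$. The dual decomposition bound is*

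$$\mathrm{DD}(\mathcal M)=\max_pF(p),\qquad F(p)=\mathbb E\,f_\omega^+(p).\tag{1}$$

Each $f_\omega^+$ is concave. Eq. (1) is a linear program, in general of exponential size. Its dual variables are cost-shifting functions $\delta_{\omega,e}:[q]\to\mathbb R$ for $e\in S(\omega)$. Write $\nu(e)=P(e\in S(\omega))$, and let $\mathbb E_e$ denote expectation conditioned on $e\in S(\omega)$. The dual objective is

$$\mathrm{UB}(\delta)=\mathbb E\max_d\Big[f_\omega(d)-\sum_{e\in S(\omega)}\delta_{\omega,e}(d_e)\Big]+\sum_e\nu(e)\max_a\mathbb E_e\,\delta_{\omega,e}(a).\tag{2}$$

**Proposition 1.** *For every $\delta$, $\mathrm{MEU}(\mathcal M)\le\mathrm{DD}(\mathcal M)\le\mathrm{UB}(\delta)$.*

The first inequality follows by taking point masses for the $p_e$. The second follows by averaging the next lemma over scenarios.

**Lemma 1** (Local Duality). *For a payoff $f$ on $[q]^S$, marginals $p$, and any functions $\delta_e$,*

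$$f^+(p)\le\max_d\Big[f(d)-\sum_{e\in S}\delta_e(d_e)\Big]+\sum_{e\in S}\langle p_e,\delta_e\rangle.\tag{3}$$

*Equality holds for some $\delta_e:[q]\to[0,1]$. Consequently, $|f^+(p)-f^+(p')|\le\sum_{e\in S}\|p_e-p'_e\|_1$.*

*Proof.* Under any distribution with marginals $p$, the expectation of $\sum_e\delta_e(d_e)$ is $\sum_e\langle p_e,\delta_e\rangle$. This gives Eq. (3).

For equality, assume $S\neq\emptyset$. Linear programming duality gives functions with $\sum_e\delta_e(d_e)\ge f(d)$ for all $d$ and $\sum_e\langle p_e,\delta_e\rangle=f^+(p)$. For each $e$ in turn, lower $\delta_e(a)$ to

$$\max_{d:\,d_e=a}\Big[f(d)-\sum_{e'\ne e}\delta_{e'}(d_{e'})\Big].$$

This preserves feasibility and optimality. The new values of $\delta_e$ differ by at most 1, because $f$ takes values in $[0,1]$. Adding a constant to $\delta_e$ does not change the right side of Eq. (3), so each $\delta_e$ can be shifted into $[0,1]$. Using these functions in Eq. (3) at $p'$, and then exchanging $p$ and $p'$, gives the last claim. □

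We fix a deterministic rule for computing these functions and call them the *messages of $f$ at $p$*.

**Example 1.** *Two binary decisions observe independent fair bits $X_1$ and $X_2$, respectively. The utility is 1 if $D_1\oplus D_2=X_1X_2$ and 0 otherwise. This is the CHSH game (Clauser et al. 1969), and its MEU is $3/4$. In every scenario, the uniform distribution on the two winning action pairs has uniform marginals. Hence $\mathrm{DD}=1$.*

## Evaluating the Bound by Message Passing

**Theorem 1.** *Fix $q$, $h$ and $\varepsilon\in(0,1)$. For every samplable class of $h$-local LIMIDs, a randomized polynomial-time algorithm returns, with probability at least $2/3$,*

1. *a number $B$ with $\mathrm{DD}(\mathcal M)\le B\le\mathrm{DD}(\mathcal M)+\varepsilon$;*
2. *a polynomial-size circuit for cost-shifting functions $\delta$ with $\mathrm{UB}(\delta)\le B$;*
3. *a polynomial-size strategy with $\mathrm{EU}\ge g_\Gamma(B-\varepsilon)-\varepsilon$, for every $\Gamma$ that contains the payoffs of $\mathcal M$.*

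*The number of samples depends only on $q$, $h$ and $\varepsilon$.*

We first obtain the conditional distributions in Eq. (2) from ordinary posteriors.

**Lemma 2** (Sampling at an Entry). *Given $e$ with $\nu(e)>0$, a scenario can be drawn from $P(\cdot\mid e\in S(\omega))$, within any fixed total variation distance, using a constant number of posterior samples.*

*Proof.* Let $e=(i,o)$, and let $b(\omega)$ be the probability of $O_i=o$ in scenario $\omega$ under uniform actions. The posterior of Definition 2 is proportional to $P(\omega)b(\omega)$ on the event $e\in S(\omega)$ and vanishes elsewhere. On this event $b(\omega)\ge q^{-h}$, and we can compute $b(\omega)$ by enumerating actions. Accept a posterior sample with probability $q^{-h}/b(\omega)$. Accepted samples have the required law, and each trial succeeds with probability at least $q^{-h}$. A constant number of sufficiently accurate trials is therefore enough. □

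### Recursive Message Passing

Let $T$ be a perfect square and let $\eta=1/\sqrt T$. Draw independent seeds $r_1,\dots,r_T$ for the sampler of Lemma 2, whose error we call $\zeta$. All entries share the seed $r_t$ in round $t$. The seeds therefore specify the iterates at all entries, and no table is stored.

**Algorithm 1** Marginal$(e,t)$

**Require:** entry $e$, round $t$, seeds $r_1,\dots,r_T$
**Ensure:** the distribution $p_e^t$

```
if t = 1 then return the uniform distribution on [q]
p_e ← Marginal(e, t−1)
ω ← the scenario sampled at e with seed r_{t−1}
if e is not in S(ω) then return p_e
for each other entry e' in S(ω) do
    p_e' ← Marginal(e', t−1)
δ ← the messages of f_ω at p
return the distribution proportional to p_e(a)(1 + η δ_e(a))
```

One evaluation makes at most $(k+1)^T$ recursive calls. Let $\delta^t_{\omega,e}$ be the messages of $f_\omega$ at $p^t$. Let $\bar p$ and $\bar\delta$ be the averages of $p^t$ and $\delta^t$ over $t\le T$.

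**Lemma 3** (Duality Gap). *In expectation over the seeds,*

$$\mathrm{UB}(\bar\delta)-F(\bar p)\le k\big(3\sqrt{q/T}+2\zeta\big).$$

*Proof.* Fix $e$ with $\nu(e)>0$ and put $y^t=\mathbb E_e\,\delta^t_{\omega,e}$. Let $\hat y^t\in[0,1]^q$ be the message obtained at $e$ with seed $r_t$, or zero if the sampled scenario does not contain $e$. Given the earlier seeds, $p^t$ and $\delta^t$ are fixed. The conditional mean of $\hat y^t$ is then within $\zeta$ of $y^t$ in every coordinate.

We use the standard multiplicative weights estimate (Arora, Hazan, and Kale 2012). For every action $a$,

$$\exp\Big(\eta\sum_t\hat y^t(a)-\eta^2T\Big)\le\prod_t\big(1+\eta\hat y^t(a)\big)\le q\exp\Big(\eta\sum_t\langle p_e^t,\hat y^t\rangle\Big).$$

So the average regret against the vectors $\hat y^t$ is at most $(1+\ln q)/\sqrt T\le2\sqrt{q/T}$.

The deviations of $\hat y^t(a)$ from their conditional means are martingale differences, so their average has second moment at most $1/T$. The largest absolute value of these $q$ averages has expectation at most $\sqrt{q/T}$. Therefore the regret

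$$R_e=\max_a\frac1T\sum_t\big(y^t(a)-\langle p_e^t,y^t\rangle\big)\quad\text{satisfies}\quad\mathbb E R_e\le3\sqrt{q/T}+2\zeta.\tag{4}$$

The first term of Eq. (2) is convex in $\delta$, and $\delta^t$ gives equality in Eq. (3) at $p^t$. Hence

$$\mathrm{UB}(\bar\delta)\le\frac1T\sum_tF(p^t)+\sum_e\nu(e)R_e\le F(\bar p)+\sum_e\nu(e)R_e.$$

Finally, $\sum_e\nu(e)=\mathbb E|S(\omega)|\le k$. Taking expectations needs no independence between entries. □

*Proof of Theorem 1.* Put $\varepsilon_0=\varepsilon/10$. Choose constants $T$ and $\zeta$ that make the bound of Lemma 3 at most $\varepsilon_0/10$. By Proposition 1 and Markov's inequality, with probability at least $0.9$,

$$F(\bar p)\le\mathrm{DD}(\mathcal M)\le\mathrm{UB}(\bar\delta)\le F(\bar p)+\varepsilon_0.$$

A constant number of fresh scenarios estimates $F(\bar p)$ within $\varepsilon_0$ with probability at least $0.95$. Let $B$ be this estimate plus $2\varepsilon_0$. Then $\mathrm{UB}(\bar\delta)\le B\le F(\bar p)+3\varepsilon_0$, which proves the first two claims.

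For the strategy, round each $\bar p_e$ to a fixed finite net of distributions, within $\ell_1$ distance $\varepsilon_0/k$. Give each entry a tag using a pairwise independent hash function whose range has constant size at least $10k^2/\varepsilon_0$. The *type* of an entry is its tag together with its rounded distribution. Let $G$ be the event that the entries in $S(\omega)$ have distinct tags. With probability at least $0.9$ over the hash function, $P(G)\ge1-\varepsilon_0$.

Form a $\Gamma$-instance $I$ whose decisions are the types. For each $\omega\in G$, it applies $f_\omega$ to the types of $S(\omega)$ with weight $P(\omega\mid G)$. The rounded distributions are feasible marginals for $I$, so Lemma 1 gives

$$\mathrm{DD}(I)\ge F(\bar p)-2\varepsilon_0\ge B-\varepsilon.$$

Some map from types to actions therefore has value at least $g_\Gamma(B-\varepsilon)$ in $I$. Used as a strategy in $\mathcal M$, it loses at most $\varepsilon_0$.

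We need not construct $I$. There are only constantly many maps from types to actions. We estimate all their values within $\varepsilon_0$ by simulation, with probability at least $0.95$, and return the best. The total failure probability is at most $0.3$. □

## Optimality of the Bound

The relaxation lets a scenario correlate actions in ways that the decisions cannot achieve from their observations. We now give the decisions side observations that encode this correlation. Whether the encoding is usable will be a hard question.

### Noise Extensions

Fix a finite LIMID $\mathcal M$ with rational probabilities and utilities. It is $h$-local for some $h$. Choose a rational optimal solution of Eq. (1), consisting of marginals $p_e$ and joint distributions $\mu_\omega$. Let $L$ be a common denominator of its values.

For each entry, fix a list $\xi_e\in[q]^L$ in which action $a$ occurs $Lp_e(a)$ times. For each scenario, fix a list $d^{\omega,1},\dots,d^{\omega,L}$ in which the joint action $d$ occurs $L\mu_\omega(d)$ times. The marginals agree, so for each $e\in S(\omega)$ there is a permutation $\tau_{\omega,e}$ of $[L]$ with

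$$\xi_e\big(\tau_{\omega,e}(m)\big)=d_e^{\omega,m}\qquad\text{for all }m\in[L].\tag{5}$$

For $e\notin S(\omega)$, let $\tau_{\omega,e}$ be the identity.

**Definition 4.** *Let $\mathbb G$ be a finite abelian group and let $N$ be a random element of $\mathbb G$. The noise extension $\mathcal M[\mathbb G,N]$ adds to the scenario a uniform vector $Z\in\mathbb G^L$ and, for each decision, a vector $N_i$ of $L$ copies of $N$. All these are independent. Decision $D_i$ observes $O_i$ and a new chance variable $W_i\in\mathbb G^L$, given by*

$$W_i\big(\tau_{\omega,(i,O_i)}(m)\big)=Z(m)+N_i(m).\tag{6}$$

*The original chance variables and the utilities are unchanged.*

**Example 2.** *In Example 1, take $L=2$ and $\xi_e=(0,1)$. Each decision receives a noisy copy of the pair $Z$, and the copy of $D_2$ is swapped exactly when $X_1X_2=1$. Neither copy alone says anything about $X_1$ or $X_2$. If the decisions can pick the same member of $Z$ despite the noise, they win by announcing its position in their own copies.*

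Side information that leaves each player's beliefs unchanged is known to be able to help a team (Lehrer, Rosenberg, and Shmaya 2010). The next two theorems show that the noise can make this help hard to detect and hard to use.

**Theorem 2.** *Fix a finite rational LIMID $\mathcal M$ and $\varepsilon>0$. A deterministic polynomial-time reduction maps each Boolean formula to a noise extension $\mathcal M'$ such that $\mathrm{DD}(\mathcal M')=\mathrm{DD}(\mathcal M)$ and*

- *if the formula is satisfiable, then $\mathrm{MEU}(\mathcal M')\ge\mathrm{DD}(\mathcal M)-\varepsilon$;*
- *otherwise, $\mathrm{MEU}(\mathcal M')\le\mathrm{MEU}(\mathcal M)+\varepsilon$.*

*These extensions form a samplable class. Moreover, the scenarios consistent with a value of any one $W_i$ can be listed in polynomial time.*

Exact inference from the observations of any nonempty set of decisions is thus easy in these models. The decision graph is fixed. The new variables are bit strings computed by small circuits, so the extension can also be written as a tabular network of polynomial size.

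The *discrete logarithm assumption* states that, for some sequence of $\ell$-bit primes and generators of their multiplicative groups, no polynomial-size circuit family computes discrete logarithms for all $\ell$.

**Theorem 3.** *Fix a finite rational LIMID $\mathcal M$ and $\varepsilon>0$. Under the discrete logarithm assumption, there is a samplable sequence of noise extensions $\mathcal M_\ell$, of size polynomial in $\ell$, such that*

- *$\mathrm{MEU}(\mathcal M_\ell)\ge\mathrm{DD}(\mathcal M)-\varepsilon$ for all large $\ell$;*
- *every family of polynomial-size strategies has $\mathrm{EU}\le\mathrm{MEU}(\mathcal M)+\varepsilon$ for infinitely many $\ell$.*

Both proofs use the following three lemmas.

**Lemma 4** (Invariance). *A noise extension is $h$-local and has the same payoffs and the same bound $\mathrm{DD}$ as $\mathcal M$. A class of extensions of $\mathcal M$ is samplable if the group operations, uniform sampling, and sampling of $N$ take polynomial time.*

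*Proof.* The only child of $W_i$ is $D_i$, and $W_i$ gives $D_i$ no new decision ancestor. The entries of an extended scenario are the pairs $(e,w_e)$, where $e\in S(\omega)$ and $w_e$ is the value that Eq. (6) gives at $e$. The payoff is still $f_\omega$. Since $Z$ is uniform, each $w_e$ is uniform given $(\omega,N_1,\dots,N_n)$.

Marginals that ignore the side observations show that $\mathrm{DD}$ does not decrease. Conversely, given marginals $p'_{e,w}$ for the extension, let $p_e$ be their average over uniform $w$. By concavity, the average of $f_\omega^+\big((p'_{e,w_e})_e\big)$ over $Z$ and the noise is at most $f_\omega^+(p)$. So $\mathrm{DD}$ does not increase.

Under uniform actions, $W_i$ is independent of $\omega$, the actions, and the noise taken together. To sample the posterior, draw $\omega$ from the posterior of the fixed model $\mathcal M$, draw the noise from its prior, and solve Eq. (6) for $Z$. □

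Call a function $\kappa:\mathbb G\to\mathbb Z$ a *$\beta$-key* if, for independent uniform $z,z'\in\mathbb G$,

$$\Pr[\kappa(z)=\kappa(z')]\le\beta,\qquad\Pr[\kappa(z+N)\ne\kappa(z)]\le\beta.$$

A key need not be efficiently computable. It lets the decisions agree on a position by taking a minimum, as in min-wise hashing (Broder 1997).

**Lemma 5** (Coordination). *If a $\beta$-key exists, then*

$$\mathrm{MEU}(\mathcal M[\mathbb G,N])\ge\mathrm{DD}(\mathcal M)-(L^2+hL)\beta.$$

*Proof.* At the entry $(e,w)$, play $\xi_e(m)$ for the first position $m$ that minimizes $\kappa(w(m))$.

Let $m^*$ minimize $\kappa(Z(m))$, with ties broken uniformly at random. By symmetry, $m^*$ is uniform and independent of $\omega$. Except with probability $(L^2+hL)\beta$, the keys of the $Z(m)$ are distinct and no decision ancestor of $U_J$ has a key changed by its noise. In that case, each such ancestor, at its entry $e$, selects position $\tau_{\omega,e}(m^*)$. By Eq. (5), it plays $d_e^{\omega,m^*}$, and the utility is $f_\omega(d^{\omega,m^*})$.

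The expectation of $f_\omega(d^{\omega,m^*})$ is $\mathrm{DD}(\mathcal M)$. The exceptional event costs at most its probability. □

Given a strategy for the extension, let $A_{e,a}:\mathbb G^L\to\{0,1\}$ indicate the side observations on which it plays $a$ at $e$. Put $\tilde A_{e,a}(z)=\mathbb E\,A_{e,a}(z+N_1)$. Its variance for uniform $z$ is

$$v_{e,a}=\sum_{\chi\ne1}|\hat A_{e,a}(\chi)|^2\,|\mathbb E\,\chi(N_1)|^2,\tag{7}$$

where $\chi$ ranges over the characters of $\mathbb G^L$. By Parseval's identity, $\sum_\chi|\hat A_{e,a}(\chi)|^2\le1$.

**Lemma 6** (Mixing). *Every strategy for the extension satisfies*

$$\mathrm{EU}\le\mathrm{MEU}(\mathcal M)+kq\max_{e,a}\sqrt{v_{e,a}}.$$

*Proof.* Condition on $(\omega,Z)$, and let $Z_e$ be $Z$ rearranged by $\tau_{\omega,e}$. Run the decisions in topological order. The original entry $e$ reached by $D_i$ depends only on $\omega$ and earlier actions, so it is independent of $N_i$. The law of $N_i$ is invariant under permutations. Given the earlier actions, $D_i$ therefore plays $a$ with probability $\tilde A_{e,a}(Z_e)$.

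The utility thus has the same law as if every $e\in S(\omega)$ drew its action independently from $\tilde A_{e,\cdot}(Z_e)$. Replace each of these distributions by its mean $\bar A_{e,\cdot}$ over uniform $z$. This changes the conditional expected utility by at most

$$\sum_{e\in S(\omega)}\sum_a\big|\tilde A_{e,a}(Z_e)-\bar A_{e,a}\big|.$$

Each $Z_e$ is uniform given $\omega$, so this sum has expectation at most $kq\max_{e,a}\sqrt{v_{e,a}}$.

After the replacement, the entries act independently with distributions that do not depend on the scenario. This is a mixture of strategies for $\mathcal M$, and its value is at most $\mathrm{MEU}(\mathcal M)$. □

### Hardness of Improving the Bound

We use the following result of Austrin and Khot (2014), who prove hardness of minimum distance for codes of constant relative distance. There are constants $\rho_0>1$ and $\theta_0>0$ for which the following problem is NP-hard under deterministic reductions. Given a generator matrix of a binary linear code and a number $\theta\ge\theta_0$, distinguish relative minimum distance at most $\theta$ from relative minimum distance at least $\rho_0\theta$.

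**Lemma 7** (Hard Noise). *Fix $\beta,\lambda\in(0,1)$. A polynomial-time reduction maps each formula to a vector space $\mathbb G$ over $\mathbb F_2$ and an explicitly listed distribution $N$ on it. If the formula is satisfiable, a $\beta$-key exists. Otherwise, $|\mathbb E\chi(N)|\le\lambda$ for every nontrivial character $\chi$ of $\mathbb G$.*

*Proof.* Let $R=\lceil\log_2(1/\beta)\rceil$ and $\beta'=\beta/R$. Relative minimum distance is multiplicative under tensor products of codes. A constant tensor power therefore raises the gap to a constant $\rho\ge2/\beta'$ with $\exp(-\rho\beta'/2)\le\lambda$. The new threshold, again called $\theta$, is still bounded below by a positive constant. We may assume $\rho\theta\le1$, since otherwise the second case is impossible.

Take a generator matrix of full row rank, with columns in $\mathbb F_2^\ell$. For $u\ne0$, let $\varphi(u)$ be the fraction of columns $x$ with $\langle u,x\rangle=1$. The relative minimum distance is the least value of $\varphi(u)$.

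Put $s=\lfloor\beta'/\theta\rfloor$. Then $s\ge\beta'/(2\theta)$, and $s$ is bounded by a constant. Let $N_0$ be a sum of $s$ independent vectors. Each is zero with probability $1/2$ and is otherwise a uniformly random column. Then

$$\mathbb E(-1)^{\langle u,N_0\rangle}=(1-\varphi(u))^s.$$

Let $\mathbb G=(\mathbb F_2^\ell)^R$, and let $N$ consist of $R$ independent copies of $N_0$. Since $Rs$ is bounded, its distribution can be listed in polynomial time.

Suppose some $u\neq0$ has $\varphi(u)\le\theta$. Let $\kappa(z)$ be the integer whose $R$ bits are the inner products of $u$ with the components of $z$. Two uniform elements collide with probability $2^{-R}\le\beta$. The noise changes the key with probability at most $Rs\theta\le\beta$.

Suppose instead that $\varphi(u)\ge\rho\theta$ for all $u\ne0$. Then every nontrivial character of $\mathbb F_2^\ell$ has expectation in $[0,\exp(-\rho\theta s)]\subseteq[0,\lambda]$ at $N_0$. The bound passes to the product. □

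*Proof of Theorem 2.* We may assume $\varepsilon<1$. Apply Lemma 7 with $\beta=\varepsilon/(L^2+hL)$ and $\lambda=\varepsilon/(kq)$, and output $\mathcal M[\mathbb G,N]$. For a satisfiable formula, Lemma 5 gives the claim. For an unsatisfiable formula, Eq. (7) gives $v_{e,a}\le\lambda^2$ for every strategy, and Lemma 6 applies.

Lemma 4 gives samplability and the equality of the bounds. Finally, $\omega$, $O_i$, the noise and $W_i$ determine $Z$. There are constantly many choices for $(\omega,O_i)$ and polynomially many for the $nL$ noise elements. □

**Corollary 1.** *Let $\mathcal M$ be a finite rational LIMID with $\mathrm{DD}(\mathcal M)>\mathrm{MEU}(\mathcal M)+3\varepsilon$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm does either of the following, with probability $2/3$, on the extensions $\mathcal M'$ of Theorem 2:*

1. *return an upper bound on the MEU that is at most $\mathrm{DD}(\mathcal M')-2\varepsilon$ whenever $\mathrm{MEU}(\mathcal M')\le\mathrm{MEU}(\mathcal M)+\varepsilon$;*
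2. *return a strategy circuit with $\mathrm{EU}\ge\mathrm{MEU}(\mathcal M)+2\varepsilon$ whenever $\mathrm{MEU}(\mathcal M')\ge\mathrm{DD}(\mathcal M')-\varepsilon$.*

*Proof.* The first algorithm separates the two cases of Theorem 2 directly. The second does so once its strategy is evaluated by simulation. □

### Hardness of Representing Better Strategies

The next proof uses the Fourier approach to hard-core bits of the discrete logarithm (Blum and Micali 1984; Akavia, Goldwasser, and Safra 2003). Its last step is the classical post-processing of phase estimation (Kitaev 1995).

*Proof of Theorem 3.* Let $\mathbb G$ be the $\ell$-th group in the assumption, with order $Q$ and generator $\gamma$. Put

$$\beta=\frac{\varepsilon}{L^2+hL},\qquad R=\lceil2/\beta\rceil,\qquad\Lambda=\lfloor\beta Q/R\rfloor,$$

and let $N=\gamma^t$ for uniform $t\in\{0,\dots,\Lambda-1\}$. We assume $\varepsilon<1$ and take $\ell$ large. The extensions $\mathcal M_\ell=\mathcal M[\mathbb G,N]$ are samplable by Lemma 4.

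Define $\kappa(\gamma^t)=\lfloor Rt/Q\rfloor$ for $0\le t<Q$. Each value has probability at most $1/R+1/Q\le\beta$. The noise can change it only when $t$ is among the last $\Lambda$ exponents of one of the $R$ intervals. This has probability at most $\beta$. So $\kappa$ is a $\beta$-key, and Lemma 5 proves the first claim.

Suppose that polynomial-size strategies exceed $\mathrm{MEU}(\mathcal M)+\varepsilon$ for all large $\ell$. By Lemma 6, some indicator $A=A_{e,a}$ has $v_{e,a}>(\varepsilon/kq)^2$.

Index the characters of $\mathbb G^L$ by integer vectors $u$ with $-Q/2<u_m\le Q/2$. If $u_m\ne0$, summing a geometric series gives

$$|\mathbb E\chi_u(N_1)|\le\frac{Q}{2\Lambda|u_m|}\le\frac{R}{\beta|u_m|}.$$

Choose a constant $C$ with $(R/\beta C)^2\le\frac12(\varepsilon/kq)^2$. The characters with $\|u\|_\infty>C$ then contribute at most $\frac12(\varepsilon/kq)^2$ to Eq. (7). Only constantly many characters remain. Hence, for some $u\ne0$ with $\|u\|_\infty\le C$, the coefficient

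$$\hat A(u)=\mathbb E_t\Big[A(\gamma^{t_1},\dots,\gamma^{t_L})\exp\big(-2\pi\mathrm i\langle u,t\rangle/Q\big)\Big]\tag{8}$$

has modulus bounded below by a positive constant. Fix $m$ with $u_m\ne0$.

We now compute $x$ from any given $y=\gamma^x$. Multiplying the $m$-th argument of $A$ by $y^{2^s}$ multiplies the expectation in Eq. (8) by $\exp(2\pi\mathrm i\,2^s\phi)$, where $\phi=u_mx/Q$. By sampling $t$, we estimate $2^s\phi$ modulo 1 within $1/16$ for all $s=0,\dots,\lceil\log_2Q\rceil$. Polynomially many samples make the total failure probability less than $1/Q$.

An estimate of $2^{s+1}\phi$ leaves two candidates for $2^s\phi$, at distance $1/2$ from each other. The direct estimate selects the correct one, whose error is half the previous error. Working down to $s=0$ gives $\phi$ modulo 1 within $1/(16Q)$. This determines $u_mx$ modulo $Q$ and leaves at most $C$ candidates for $x$, which we test.

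By a union bound, one choice of the random samples works for all $Q$ inputs. Hardwiring it, together with $A$ and $u$, gives polynomial-size circuits for discrete logarithms for all large $\ell$. This contradicts the assumption. □

## Approximation Thresholds

**Theorem 4.** *Let $\Gamma$ be a finite set of rational payoffs, none identically zero, and let $\varepsilon>0$. Call a class admissible if it is samplable, is $h$-local for a fixed $h$, and has all its payoffs in $\Gamma$.*

1. *On every admissible class, a randomized polynomial-time algorithm returns, with probability at least $2/3$, a bound $B\ge\mathrm{MEU}$ and a polynomial-size strategy with $\mathrm{EU}\ge(\alpha_\Gamma-\varepsilon)B$.*
2. *If $\alpha_\Gamma+\varepsilon\le1$, then approximating the MEU within a factor $\alpha_\Gamma+\varepsilon$ is NP-hard on some admissible class.*
3. *Under the discrete logarithm assumption, there is an admissible class on which polynomial-size strategies do not always attain $(\alpha_\Gamma+\varepsilon)\mathrm{MEU}$.*
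4. *If $g_\Gamma(c)+\varepsilon<c-\varepsilon$, then distinguishing $\mathrm{MEU}\ge c-\varepsilon$ from $\mathrm{MEU}\le g_\Gamma(c)+\varepsilon$ is NP-hard on some admissible class.*

*The hard classes have a constant number of decisions, none of which influences an observation.*

*Proof.* Uniform actions show that the MEU is at least the smallest average of a member of $\Gamma$, which is a positive constant. Also $g_\Gamma(c)\ge\alpha_\Gamma c$. Theorem 1 with a smaller accuracy parameter gives the first claim.

For the second and third claims, choose a $\Gamma$-instance with rational weights and ratio less than $\alpha_\Gamma+\varepsilon/2$. Such an instance exists because $\mathrm{MEU}$ and $\mathrm{DD}$ are continuous in the weights. Apply Theorems 2 and 3 to it with a small enough accuracy parameter. For the fourth claim, apply Theorem 2, with accuracy $\varepsilon/2$, to a rational instance with $\mathrm{DD}>c-\varepsilon/2$ and $\mathrm{MEU}<g_\Gamma(c)+\varepsilon/2$. The resulting classes are admissible by Lemma 4. □

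The fourth claim shows that the whole curve in Theorem 1 is optimal. Table 1 lists the thresholds given by known integrality ratios.

| Payoff family $\Gamma$ | Threshold $\alpha_\Gamma$ |
|---|---|
| Cuts, $\mathbb I(d_1\ne d_2)$ with binary actions | $1/2$ |
| Clauses of at most $s\ge2$ literals | $3/4$ |
| All nonzero predicates of $s$ actions in $[q]$ | $q^{1-s}$ |
| Supermodular payoffs of binary actions | $1$ |

Table 1. Thresholds for the admissible classes of Theorem 4.

For cuts, uniform actions attain $1/2$, and complete graphs show that this is tight. The ratio for clauses is due to Goemans and Williamson (1994). For general predicates, the rounding is due to Serna, Trevisan, and Xhafa (1998). It is tight on the instance that prescribes each possible vector $(d_2-d_1,\dots,d_s-d_1)$ modulo $q$ with equal weight. For supermodular payoffs, rounding with a common random threshold loses nothing (Lovász 1983).

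The size of the observations matters. With polynomial-size policy tables, cut payoffs give an explicit Max-Cut instance whose weights can be estimated by sampling, and the factor $0.878$ is attainable. With polynomially many observed bits, the threshold is $1/2$.

## Submodels with Perfect Recall

A noise extension gives each decision its own side observation, so it does not preserve recall between decisions. When groups of decisions do have perfect recall, the corresponding bound keeps each group intact.

Suppose the decisions are partitioned into *submodels* of $H$ decisions each. Within a submodel, each decision sees all earlier observations and actions of that submodel. All other observed variables are *exogenous*, meaning that they are chance variables with no decision ancestor. A submodel is *involved* in $\omega$ if it contains an ancestor of $U_J$. Assume that at most $k$ submodels are involved in any scenario.

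An entry is now a submodel together with its full sequence of exogenous observations. Its action is a sequence in $[q]^H$. The set $S(\omega)$ has one entry for each involved submodel, and $f_\omega$ and $F$ are defined as before.

**Definition 5.** *The submodel bound $\mathrm{SD}(\mathcal M)$ is the maximum of $F(p)$ over the marginals $p$ induced by one mixed strategy for each submodel.*

Pure strategies are feasible, so $\mathrm{MEU}\le\mathrm{SD}$. In this section, the posterior in Definition 2 conditions on the observations of a submodel up to a given stage and on its being involved.

**Theorem 5.** *For fixed $q$, $H$, $k$ and $\varepsilon$, the bound $\mathrm{SD}$ can be computed within $\varepsilon$ in randomized polynomial time on every samplable class of this form. For models of this form, Theorems 2 and 3 hold with $\mathrm{SD}$ in place of $\mathrm{DD}$, using extensions in which each submodel receives one side observation at its first decision and remembers it.*

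*Proof.* For the algorithm we use the regret decomposition of Zinkevich et al. (2007). An information set consists of a submodel, its observations up to a stage $s$, and its actions before $s$. Keep a multiplicative weights distribution at each information set. In round $t$, these distributions induce feasible marginals $p^t$, with messages $\delta^t$.

To update an information set, use the seed $r_t$ to draw a scenario given its observations and the involvement of its submodel. Let $e$ be the submodel's entry in that scenario. The gain of action $a$ is the expectation of $\delta^t_{\omega,e}$ when the submodel plays the recorded actions, then $a$, and then follows its current distributions. This requires at most $kHq^H$ distributions from the previous round, so the recursion again has constant size.

Let $p^*$ be optimal. Lemma 1 gives

$$F(p^*)-F(p^t)\le\mathbb E\sum_{e\in S(\omega)}\langle p_e^*-p_e^t,\delta^t_{\omega,e}\rangle.$$

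The right side is affine in $p^*$, so it suffices to bound it when each submodel uses a fixed pure strategy in $p^*$. For each submodel, consider the hybrid that follows this pure strategy for the first $s$ stages and the current distributions afterwards. The submodel's term telescopes over $s=1,\dots,H$.

Condition on involvement and on the observations up to stage $s$. The $s$-th difference is then the mean gain of one fixed action minus the mean gain of the current distribution, at one fixed information set. The estimate in Eq. (4) bounds its average over $t$. Summing over stages and involved submodels, and using concavity, gives

$$\mathbb E\big[\mathrm{SD}(\mathcal M)-F(\bar p)\big]\le kH\big(3\sqrt{q/T}+2\zeta\big).$$

The average $\bar p$ is feasible, so the difference is nonnegative. Markov's inequality and a sampled estimate of $F(\bar p)$ complete the algorithm.

For the lower bounds, choose a rational optimal solution of the linear program in Definition 5. Give each submodel a list of $L$ pure strategies whose empirical distribution is its optimal mixed strategy. In scenario $\omega$, the action sequences of this list have empirical distribution $p_e$. There is therefore a permutation satisfying Eq. (5) that depends only on $\omega$ and the submodel. Define one side observation per submodel by Eq. (6).

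The three lemmas carry over as follows.

- Lemma 4 holds because averaging a mixed strategy over the side observation gives a mixed strategy of the original submodel.
- Lemma 5 holds with $k$ in place of $h$. Each submodel follows the pure strategy at its position of least key.
- Lemma 6 holds with $q^H$ in place of $q$. Given $(\omega,Z)$, the submodels act independently, and their averaged action distributions come from mixed strategies of $\mathcal M$.

The proofs of Theorems 2 and 3 now apply unchanged. □

## Conclusion

This paper identifies the worst-case limit of efficient bounds for LIMIDs with bounded action domains, local utilities, and tractable posterior sampling. Dual decomposition over policy entries reaches that limit with a constant number of samples. Improving its guarantee is NP-hard, and under the discrete logarithm assumption, better strategies may have no compact representation.

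These are worst-case statements, and other bounds can be tighter on particular models. The constant in Theorem 1 grows exponentially in $1/\varepsilon^2$ and faster in $h$, and we make no empirical claim for the algorithm. It remains open whether the lower bounds hold for binary chance networks of bounded treewidth, and which bound is optimal when recall relations overlap and do not split the decisions into separate submodels.

## References

Akavia, A.; Goldwasser, S.; and Safra, S. 2003. Proving Hard-Core Predicates Using List Decoding. In *Proceedings of FOCS*.

Arora, S.; Hazan, E.; and Kale, S. 2012. The Multiplicative Weights Update Method: A Meta-Algorithm and Applications. *Theory of Computing* 8.

Austrin, P.; and Khot, S. 2014. A Simple Deterministic Reduction for the Gap Minimum Distance of Code Problem. *IEEE Transactions on Information Theory* 60(10).

Blum, M.; and Micali, S. 1984. How to Generate Cryptographically Strong Sequences of Pseudo-Random Bits. *SIAM Journal on Computing* 13(4).

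Broder, A. Z. 1997. On the Resemblance and Containment of Documents. In *Proceedings of Compression and Complexity of Sequences*.

Cetin, S.; Chen, Y.; and Goldberg, D. A. 2025. Online Stochastic Packing and Combinatorial Allocation with General Correlations. arXiv:2508.13458.

Clauser, J. F.; Horne, M. A.; Shimony, A.; and Holt, R. A. 1969. Proposed Experiment to Test Local Hidden-Variable Theories. *Physical Review Letters* 23(15).

Cleve, R.; Gavinsky, D.; and Jain, R. 2009. Entanglement-Resistant Two-Prover Interactive Proof Systems and Non-Adaptive PIRs. *Quantum Information and Computation* 9.

Ghosh, M.; and Tulsiani, M. 2017. From Weak to Strong LP Gaps for All CSPs. In *Proceedings of CCC*. arXiv:1608.00497.

Goemans, M. X.; and Williamson, D. P. 1994. New 3/4-Approximation Algorithms for the Maximum Satisfiability Problem. *SIAM Journal on Discrete Mathematics* 7(4).

Goemans, M. X.; and Williamson, D. P. 1995. Improved Approximation Algorithms for Maximum Cut and Satisfiability Problems Using Semidefinite Programming. *Journal of the ACM* 42(6).

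Kitaev, A. Y. 1995. Quantum Measurements and the Abelian Stabilizer Problem. arXiv:quant-ph/9511026.

Lauritzen, S. L.; and Nilsson, D. 2001. Representing and Solving Decision Problems with Limited Information. *Management Science* 47(9).

Lee, J.; Marinescu, R.; and Dechter, R. 2021. Submodel Decomposition Bounds for Influence Diagrams. In *Proceedings of AAAI*.

Lehrer, E.; Rosenberg, D.; and Shmaya, E. 2010. Signaling and Mediation in Games with Common Interests. *Games and Economic Behavior* 68(2).

Lovász, L. 1983. Submodular Functions and Convexity. In *Mathematical Programming: The State of the Art*. Springer.

Mauá, D. D.; de Campos, C. P.; and Zaffalon, M. 2012. Solving Limited Memory Influence Diagrams. *Journal of Artificial Intelligence Research* 44.

Nilsson, D.; and Höhle, M. 2001. Computing Bounds on Expected Utilities for Optimal Policies Based on Limited Information. Dina Research Report.

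OpenAI. 2026. The Unique Games Theorem. Preprint, github.com/openai/math.

Parmentier, A.; Cohen, V.; Leclère, V.; Obozinski, G.; and Salmon, J. 2020. Integer Programming on the Junction Tree Polytope for Influence Diagrams. *INFORMS Journal on Optimization* 2(3).

Pearl, J. 2009. *Causality*. Cambridge University Press.

Ping, W.; Liu, Q.; and Ihler, A. T. 2015. Decomposition Bounds for Marginal MAP. In *Advances in Neural Information Processing Systems 28*.

Raghavendra, P. 2008. Optimal Algorithms and Inapproximability Results for Every CSP? In *Proceedings of STOC*.

Raghavendra, P.; and Steurer, D. 2009. How to Round Any CSP. In *Proceedings of FOCS*.

Serna, M.; Trevisan, L.; and Xhafa, F. 1998. The (Parallel) Approximability of Non-Boolean Satisfiability Problems and Restricted Integer Programming. In *Proceedings of STACS*.

Singer, N. G.; Tulsiani, M.; and Velusamy, S. 2026. Optimal Single-Pass Streaming Lower Bounds for Approximating CSPs. arXiv:2604.08731.

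Sontag, D.; Globerson, A.; and Jaakkola, T. 2011. Introduction to Dual Decomposition for Inference. In *Optimization for Machine Learning*. MIT Press.

Tsitsiklis, J. N.; and Athans, M. 1985. On the Complexity of Decentralized Decision Making and Detection Problems. *IEEE Transactions on Automatic Control* 30(5).

Yoshida, Y. 2011. Optimal Constant-Time Approximation Algorithms and (Unconditional) Inapproximability Results for Every Bounded-Degree CSP. In *Proceedings of STOC*.

Zhang, J.; and Jaillet, P. 2025. Efficient Online Mirror Descent Stochastic Approximation for Multi-Stage Stochastic Programming. arXiv preprint.

Zinkevich, M.; Johanson, M.; Bowling, M.; and Piccione, C. 2007. Regret Minimization in Games with Incomplete Information. In *Advances in Neural Information Processing Systems 20*.
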